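# The price of precision in incremental influence maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng (NeurIPS 2021) showed that a $(1-1/e-\epsilon)$-approximate set of $k$ seeds can be maintained in a growing network, at a cost larger than that of the offline algorithms then known by $\epsilon^{-1}$ and logarithmic factors. We show in two settings that a factor of about $\epsilon^{-1}$ between incremental and offline cost is unavoidable.

For monotone submodular functions given by value queries, we prove unconditionally that randomized algorithms need $\Omega(\min\{\epsilon^{-1},k\}/\log(2+\epsilon k))$ amortized queries on streams of $n\ge k^{17}$ insertions. Offline, $O(\log\epsilon^{-1})$ queries per element suffice. We match the lower bound up to logarithmic factors when $k\ge\epsilon^{-2}\log n$.

For explicit networks under the Independent Cascade model, we rule out amortized time $O(\epsilon^{-1+\beta})$ for every $\beta>0$, where $\epsilon^{-1}$ and $k$ are small powers of $n$. This result assumes Gap-ETH and a non-uniform, almost-everywhere form of the planted Orthogonal Vectors conjecture. Under these assumptions, maintaining the ratio $1-1/e$ itself takes polynomial update time, on networks where an offline algorithm attains it in expectation in near-linear time.

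## 1 Introduction

Influence maximization asks for $k$ seed nodes that activate as many nodes of a network as possible in expectation [12]. Peng [19] studied it on changing networks and found two regimes. With insertions and deletions, SETH rules out any useful approximation in truly sublinear update time. With insertions alone, the ratio $1-1/e-\epsilon$ can be maintained in amortized time $O(k\epsilon^{-3}\log^4 n)$.

The offline benchmark in [19] spends $O(k\epsilon^{-2}\log n)$ per edge. The extra factor $\epsilon^{-1}$ comes from running one greedy process for every guess $(1+\epsilon)^i$ of the optimum. The first open question of [19] asks how much the incremental running time can be improved.

The usual lower bound methods do not answer this question. They pose a query by inserting a few edges and withdraw it by deleting them. Without deletions, old queries stay in the instance, and an approximation algorithm may profit from them. An algorithm that gets ahead of its guarantee can then ignore later queries. We therefore ask: *does maintaining the greedy ratio under insertions really cost more than computing it once?*

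**Our contribution.** We show that it does, by a factor of about $\epsilon^{-1}$.

- *Queries* (Theorem 3.1). For $n\ge k^{17}$ insertions, maintaining a $(1-1/e-\epsilon)$-approximation for a monotone submodular function takes $\Omega(\min\{\epsilon^{-1},k\}/\log(2+\epsilon k))$ amortized queries. At $\epsilon=0$ this is $\Omega(k)$, against $O(\log k)$ per element offline.
- *Time* (Theorem 4.3). Assume Gap-ETH and the planted Orthogonal Vectors conjecture, in the forms stated in Section 4. Then incremental influence maximization has no algorithm with amortized time $O(\epsilon^{-1+\beta})$, for $\epsilon=n^{-c}$ and any small constant $c>0$. The hard networks have three layers and all probabilities equal to one. On them the ratio $1-1/e$ is attainable offline, in expectation, in time $O((m+n)\log k)$.
- *Tightness* (Theorem 5.1). When $k\ge\epsilon^{-2}\log n$, a randomized algorithm needs only $O(\epsilon^{-1}\log k)$ amortized queries. It runs in the same amortized time on our hard networks, when each node arrives with its out-edges.

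The time lower bound uses $k=\Theta(n^{1/100})$. It does not exclude update time polynomial in $k$. It shows that the bound of [19] cannot lose both its polynomial dependence on $k$ and its polynomial dependence on $\epsilon^{-1}$.

Both lower bounds come from one construction. It uses the hardness of exceeding $1-1/e$ to keep the algorithm exactly at its guarantee. In that position, insertions can imitate about $\epsilon^{-1}$ rounds of deletions.

**Related work.** Near-linear offline algorithms for fixed $k$ begin with Borgs et al. [4]. Seddighin [22] and Zhang [23] recently removed the factor $k$, so the precision is the remaining polynomial parameter.

For insertion-only submodular maximization, Chen and Peng [6] use $O(\epsilon^{-2}\log(k/\epsilon))$ amortized queries. Their lower bounds, like those of [19], need deletions. Offline, stochastic greedy uses $O(n\log\epsilon^{-1})$ queries [5, 16]. Peng and Rubinstein [20] prove that $\tilde\Omega(n)$ are necessary, and we follow their route through communication complexity. A recent $\Omega(n^{4/3})$ offline bound at ratio $1-1/e$ applies only to deterministic algorithms [24]. We know of no earlier lower bound that separates randomized incremental algorithms from offline ones at a ratio of at most $1-1/e$.

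Raising the optimum from round to round is standard in lower bounds for exact partially dynamic problems [7, 11]. Our hidden optimal set follows Nemhauser and Wolsey [18]. Its explicit version adapts the coverage reductions of Feige [10] and Moshkovitz [17]; see Manurangsi [14] for coverage under Gap-ETH. The subset gadget is the Aaronson–Wigderson protocol [1], used as in [2]. Hiding a solution among false positives is an idea used for $k$-SUM by Dinur, Keller and Klein [9].

## 2 Preliminary

Throughout, $\alpha=1-1/e$ and $x_+=\max\{x,0\}$.

**Influence maximization.** We use the Independent Cascade (IC) model with all edge probabilities equal to one. The influence $\sigma(S)$ is then the number of nodes reachable from $S$. Every node may be a seed. In the incremental model, an update inserts one node or one edge into an initially empty network.

**Value queries.** Let $f$ be monotone and submodular with $f(\emptyset)=0$, and write $f_S(v)=f(S\cup\{v\})-f(S)$. Elements are inserted one at a time. The algorithm may query $f$ on any set of inserted elements, of any size.

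**Approximation and cost.** At any time, let $S$ be the maintained set of size at most $k$, and let $\mathrm{OPT}$ be the current optimum. An algorithm is *$(\alpha-\epsilon)$-approximate* if, for every fixed update sequence and every time, the inequality $f(S)\ge(\alpha-\epsilon)\mathrm{OPT}$ holds in expectation or with probability at least $1/2$. Our lower bounds cover both forms. Amortized cost is expected total cost divided by the number of updates. Algorithms know $n$, $k$ and $\epsilon$, and $2\le k\le n$.

**Three-layer networks.** A *three-layer network* has nodes $V_1\cup V_2\cup V_3$. Every edge goes from a layer of smaller index to one of larger index. Each node of $V_3$ has at most one in-neighbor in $V_2$.

The following consequence of stochastic greedy is our offline benchmark.

**Lemma 2.1.** *Offline, $O(n\log k)$ queries suffice to find $S$ with $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$. On a three-layer network with $m$ edges, this takes expected time $O((m+n)\log k)$.*

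Proofs omitted from the main text appear in the appendix.

## 3 A query lower bound under insertions

**Theorem 3.1.** *There are constants $k_0,\epsilon_0>0$ such that the following holds for $k\ge k_0$, $0\le\epsilon\le\epsilon_0$ and $n\ge k^{17}$. Every randomized $(\alpha-\epsilon)$-approximate algorithm for monotone submodular maximization under $n$ insertions has amortized query complexity*
$$\Omega\left(\frac{\min\{\epsilon^{-1},k\}}{\log(2+\epsilon k)}\right).$$

**Technique overview.** Split the budget as $k=K+b$, with $b$ of order $\epsilon k$. We first insert many *residents*. Then, in each round $t$, we insert a *wave* of new elements. Some $K$ elements of the wave together have value $W_t\approx K$, but they are hidden. Any $K$ elements that the algorithm can find behave like independent random sets and have value about $\alpha W_t$. The wave therefore leaves the algorithm no margin.

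A few residents *match* wave $t$, and each adds $0.9$ to the optimum. The algorithm must earn $0.9\alpha\approx0.57$ from each of its $b$ remaining slots. One more wave element earns only $1/e\approx0.37$, and a resident that does not match earns less. So the algorithm must search the residents for matches.

The next wave has different matches and is heavier by $\Theta(b)$. This small increase makes the previous wave useless, as if it had been deleted. The residents remain competitive until the waves have grown by a constant factor, which takes $\Theta(K/b)$ rounds.

### 3.1 Accounting for one round

The two lemmas of this subsection are used in both lower bounds. In both, we assume
$$K\le W\le1.01K,\qquad 100\epsilon K\le b\le K/100,\qquad b>0.$$
The first says what the algorithm must earn.

**Lemma 3.2.** *Suppose $\mathrm{OPT}\ge W+0.89b$ at some time of a fixed update sequence. The set $S$ held at that time by an $(\alpha-\epsilon)$-approximate algorithm satisfies*
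$$\mathbb E\,(f(S)-\alpha W-b/2)_+\ge b/200 .$$

*Proof.* Let $\epsilon'=b/(100K)\ge\epsilon$. Either form of the guarantee gives
$$\mathbb E\,(f(S)-(\alpha-2\epsilon')\mathrm{OPT})_+\ge\epsilon'\,\mathrm{OPT}/2\ge b/200.$$
Moreover, $(\alpha-2\epsilon')\mathrm{OPT}\ge\alpha W+0.56b-2.04\epsilon'K\ge\alpha W+b/2$. ∎

The second lemma bounds the value of $a$ residents, $j_1$ elements of the newest wave and $j_0$ elements of older waves. The events $\mathcal E_1$ and $\mathcal E_0$ will say that the newest wave, or some older wave, takes effect. Define
$$\ell(j)=\alpha+\frac{j-K+b/20}{eK}.$$
This is the tangent to $1-e^{-j/K}$ at $j=K$, raised slightly.

**Lemma 3.3.** *Let $a,j_0,j_1,h,r,\Lambda\ge0$ satisfy $a+j_0+j_1\le K+b$, $\Lambda\le K/100$ and $r\le\min\{0.9a,K/100\}$. Let $\mathcal E_0,\mathcal E_1$ be events with*
$$\Pr[\mathcal E_0\cup\mathcal E_1]\le\ell(j_0+j_1),\qquad \Pr[\mathcal E_1]\le\ell(j_1),\qquad \Pr[\mathcal E_0]\le1.1j_0/K. \tag{1}$$
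*Let $Y$ be a random variable that is at most $r$ if neither event occurs, $W+h$ if only $\mathcal E_1$ occurs, $W-2\Lambda$ if only $\mathcal E_0$ occurs, and $W+\Lambda$ if both occur. Then*
$$\mathbb EY\le\alpha W+0.4b+h-0.03a .$$

*Proof.* In each of the four cases,
$$Y\le r+h+(W-3\Lambda-r)\mathbf 1_{\mathcal E_0\cup\mathcal E_1}+3\Lambda\mathbf 1_{\mathcal E_1}+\Lambda\mathbf 1_{\mathcal E_0}.$$
All coefficients are nonnegative. We have $\ell(j_1)=\ell(j_0+j_1)-j_0/(eK)$ and $3/e>1.1$. Hence
$$\mathbb EY\le r+h+(W-r)\,\ell(j_0+j_1)\le\alpha W+h+\frac re+\frac{W-r}{eK}(1.05b-a).$$
Since $0.99K\le W-r\le1.01K$ and $r\le0.9a$, the last two terms sum to at most $(1.0605b-0.09a)/e\le0.4b-0.03a$. ∎

### 3.2 The hard function

Set
$$b=\max\{200,\lceil100\epsilon k\rceil\},\qquad K=k-b,\qquad Q=\lfloor K/(300b)\rfloor,\qquad W_t=K+3bt .$$
Choose $k_0$ and $\epsilon_0$ so that $b\le K/10^4$. Then $Q=\Theta(\min\{\epsilon^{-1},k\})$ and $W_Q\le1.01K$.

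The waves $B_1,\dots,B_Q$ have $\lfloor n/(2Q)\rfloor$ elements each. The other $M\ge n/2$ elements form the set $R$ of residents. We insert $R$ first, and round $t$ inserts $B_t$. Let $S_t$ be the algorithm's set at the end of round $t$.

**Matches.** Every resident $i$ and round $t$ get an independent string $x_{it}\in\{0,1\}^{59}$. With probability $\pi=2b/M$ it is all ones, and we say that $i$ *matches* round $t$. Otherwise a uniformly chosen position holds a uniform bit, and the other positions hold zero. Put
$$z_{it}=0.015(1+\|x_{it}\|_1),\qquad z_t(A)=\sum_{i\in A}z_{it}.$$
Thus $z_{it}=0.9$ for a match, and $z_{it}\le0.03$ otherwise.

For $A\subseteq R$ and $T\subseteq[Q]$, define
$$g(A,T)=\begin{cases}0.9\min\{|A|,100b\}&T=\emptyset,\\ W_t+\min\{b,z_t(A)\}&T=\{t\},\\ W_{\max T}+b&|T|\ge2.\end{cases}$$

**Hidden sets.** Choose independent uniform $K$-subsets $O_t\subseteq B_t$, and let
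$$u_t(S)=\max\left\{\frac1K,\ \Big(1-\frac{|S\cap O_t|}K\Big)\Big(1-\frac1K\Big)^{|S\cap B_t\setminus O_t|}\right\}.$$
Define $f(S)=\mathbb E_T\,g(S\cap R,T)$, where $T$ contains each $t$ independently with probability $1-u_t(S)$.

The *blind* function $\bar f$ is defined in the same way from $\bar u_t(S)=\max\{1/K,(1-1/K)^{|S\cap B_t|}\}$. It does not depend on the hidden sets.

**Lemma 3.4.** *For all strings $x_{it}\in\{0,1\}^{59}$, the functions $f$ and $\bar f$ are monotone and submodular, and they vanish on $\emptyset$.*

The *blind run* of an algorithm answers its queries by $\bar f$. It stops after $nK^3$ queries, and all later outputs are taken to be empty. Let $F_t$ be the number of residents in its set $S_t$ that match round $t$.

**Lemma 3.5.** *Suppose an $(\alpha-\epsilon)$-approximate algorithm makes at most $\bar q\le nK$ queries in expectation on every instance. Then its blind run makes at most $\bar q+2K^{15}$ queries in expectation, and $\mathbb EF_t\ge b/500$ for every $t$.*

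A single query can involve many residents. To show that this does not help much, we divide the bits of the strings among 59 players.

**Lemma 3.6.** *Let $x_1,\dots,x_M$ be independent strings distributed as above, and let player $j$ hold the $j$-th bit of each. Suppose the transcript and coins of a public-coin blackboard protocol determine a set of at most $k$ indices, $F$ of which are matches. Then the expected communication is at least*
$$\frac1{2\cdot59^2}\left(\frac{\mathbb EF}{4\pi}-2k\right).$$

*Proof of Theorem 3.1.* We may assume $\bar q\le nK$. Fix a round $t$. Make the algorithm's coins and the strings of all other rounds public, and divide the strings $x_{it}$ among the players.

The players simulate the blind run. Answers before round $t$ do not depend on their inputs. Consider a query $S$ during round $t$, and let $A=S\cap R$. The only unknown quantity in $\bar f(S)$ is $\min\{b,z_t(A)\}$. If $|A|\ge100b$, it equals $b$. Otherwise each player announces the sum of its bits over $A$. So a query costs $O(\log b)$ bits.

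Lemma 3.5 gives $\mathbb EF_t/\pi\ge M/1000$. By Lemma 3.6, the blind run makes $\Omega(M/\log b)$ expected queries during round $t$. Summing over rounds,
$$\bar q+2K^{15}=\Omega(nQ/\log b).$$
The theorem follows because $n\ge k^{17}$ and $\log b=O(\log(2+\epsilon k))$. ∎

## 4 A time lower bound on a growing network

For an explicit network, both the hidden sets and the matches must be computationally hard to find. We use one conjecture for each.

**Conjecture 4.1** (Randomized Gap-ETH [8, 15]). *There are constants $\nu,\delta_0\in(0,1)$ such that no randomized $O(2^{\delta_0N})$-time algorithm solves the following problem. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, decide whether it is satisfiable or $\nu$-far, meaning that every assignment violates at least a $\nu$ fraction of its clauses.*

The planted Orthogonal Vectors problem of Kühnemann, Polak and Rosen [13] has two lists of $L$ vectors in $\{0,1\}^d$. We take $d=\lceil\log^{3/2}L\rceil$. In the *null* distribution, all entries are independent with bias $p$, where $(1-p^2)^d=L^{-4}$. The *planted* distribution replaces one uniformly chosen vector of each list. In each coordinate, independently, this pair equals $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $p$, $p$ and $1-2p$.

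**Conjecture 4.2** (Planted OV). *For every $\beta>0$, no randomized algorithm with running time $O(L^{2-\beta})$ and $\operatorname{polylog}L$ bits of advice identifies each of the two distributions with probability $2/3$ for infinitely many $L$.*

This strengthens the corresponding case of [13, Conjecture 1] in two ways that are customary in cryptography. It allows advice, and it asserts hardness at all large lengths.

**Theorem 4.3.** *Assume Conjectures 4.1 and 4.2. There is a constant $c_0>0$ such that the following holds for all constants $c\in(0,c_0]$ and $\beta\in(0,1]$. For $\epsilon=n^{-c}$, no randomized $(\alpha-\epsilon)$-approximate algorithm for incremental influence maximization under the IC model has amortized time $O(\epsilon^{-1+\beta})$. This holds on three-layer networks with $n$ nodes, at most $n$ edges and $k=\Theta(n^{1/100})$. In particular, no $\alpha$-approximate algorithm has amortized time $O(n^{c_0/2})$.*

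### 4.1 Two gadgets

Given $N$, let $n=2^{\lceil\delta_0N/10\rceil}$ and $K=\lceil n^{1/100}\rceil$. All statements below are for large $N$. The first gadget supplies the waves.

**Lemma 4.4.** *There are a constant $c_0\in(0,1/300]$ and a randomized $O(n)$-time algorithm that maps a formula $\varphi$ to a family $\mathcal C$ of at most $K^2$ subsets of a set $\Omega$ of size $K^5$. If $\varphi$ is satisfiable, then $K$ members of $\mathcal C$ cover $\Omega$.*

*Call a subfamily of $j\le2K$ sets* exceptional *if it covers more than a fraction $\alpha+(j-K)/(eK)+n^{-c_0}$ of $\Omega$. With probability at least $1-2^{-N}$:*

*(i) every member of $\mathcal C$ has size at most $1.1|\Omega|/K$;*

*(ii) if $\varphi$ is $\nu$-far, no subfamily is exceptional.*

The second gadget supplies the matches. Set $L=n^3$, which determines $d$.

**Lemma 4.5** (after [1, 2]). *There are an integer $q\ge100$, a set $U$ of size $D=n^{o(1)}$, and a set $\mathcal Z$ with $(q+1)|\mathcal Z|\le D$, with the following property. For $x,y\subseteq[d]$ and $z\in\mathcal Z$, one can compute in time $n^{o(1)}$ sets $A(x,z),H(y)\subseteq U$ of sizes $q$ and $D/q$ such that:*

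*(i) if $x\cap y=\emptyset$, then $A(x,z)\subseteq H(y)$ for some $z$;*

*(ii) if $x\cap y\ne\emptyset$, then $|A(x,z)\cap H(y)|\le q/50$ for every $z$.*

### 4.2 The hard network

Let $b=\lceil100\epsilon K\rceil$ and $k=K+b$. Note that $b\to\infty$ and $b=o(K)$.

**Batches.** Let $\rho_w$ be the probability that two independent uniform $w$-subsets of $[d]$ are disjoint. Take the largest $w$ with $\rho_w\ge12bD/n$, and put $M=\lceil2/\rho_w\rceil$.

Since $\rho_w\le e^{-w^2/d}$, we have $w\le\sqrt{d\ln n}=o(d)$. Hence
$$\frac{\rho_{w+1}}{\rho_w}=\frac{(d-2w)(d-2w-1)}{(d-w)^2}\ge\frac12 .$$
It follows that
$$\frac n{12D}\le bM\le\frac n{4D},\qquad 2\le M\rho_w\le3. \tag{2}$$

Let $\Gamma=[2b]\times U$. Its elements are called *points*, and $\{j\}\times U$ is *block* $j$. Every point, including the padding points below, has weight $0.9/q$. Let $\Lambda=1.8bD/q$ be the weight of $\Gamma$. The number of rounds is
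$$Q=\lfloor K/(400\Lambda)\rfloor=\epsilon^{-1}n^{-o(1)}.$$

A *batch* consists of $w$-sets $x_{ji}$ and $y_{jt}$, for $j\in[2b]$, $i\in[M]$ and $t\in[Q]$. A *slot* is a triple $(j,i,t)$. It is a *match* if $x_{ji}\cap y_{jt}=\emptyset$.

**Holes.** The hole of round $t$ is $H_t=\bigcup_j\{j\}\times H(y_{jt})$. Its size does not depend on $t$. Take nested sets $P_1\subset\dots\subset P_Q$ of padding points with $|P_{t+1}|=|P_t|+3|\Gamma|$, and let
$$X_t=P_t\cup(\Gamma\setminus H_t).$$
Let $W_t$ be the weight of $X_t$, and choose $|P_1|$ so that $W_1\in[K,K+1]$. Then $W_{t+1}=W_t+3\Lambda$ and $W_Q\le1.01K$.

**Nodes and edges.**

- $V_3=(\Gamma\cup P_Q)\times\Omega$.
- $V_2=\Gamma$. Each $v\in V_2$ has edges to all of $\{v\}\times\Omega$.
- $V_1$ contains a resident $(j,i,z)$ for every $j$, $i$ and $z\in\mathcal Z$. It has edges to $\{j\}\times A(x_{ji},z)\subseteq V_2$.
- $V_1$ contains a wave node $(t,C)$ for every $t\in[Q]$ and $C\in\mathcal C$. It has edges to $X_t\times C\subseteq V_3$.

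By (2), the residents and their edges number at most $2bMD\le n/2$. Everything else has size $O(qK^9)=o(n)$. Add isolated nodes to reach exactly $n$ nodes.

We first insert everything except the wave nodes. Round $t$ then inserts the nodes $(t,C)$ and their edges. There are at most $2n$ updates.

Let $\hat\sigma=0.9\sigma/(q|\Omega|)$, so that a full set $\{v\}\times\Omega$ contributes the weight of the point $v$. Let $S_t$ be the seed set after round $t$. It names two subfamilies of $\mathcal C$: the sets used by its seeds in wave $t$, and those used by all its wave seeds.

A slot $(j,i,t)$ is *reported* if it is a match and $S_t$ contains some resident $(j,i,z)$. Let $F_t$ be the number of reported slots of round $t$.

**Lemma 4.6.** *(a) If $\varphi$ is satisfiable and at least $b$ blocks have a match in round $t$, then the optimum of $\hat\sigma$ after that round is at least $W_t+0.9b$.*

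*(b) If Lemma 4.4(i) holds and neither subfamily named by $S_t$ is exceptional, then*
$$\hat\sigma(S_t)\le\alpha W_t+b/2+DF_t.$$

*Proof.* (a) Take $K$ nodes of wave $t$ whose sets cover $\Omega$. They reach $X_t\times\Omega$. In each of $b$ blocks with a match, add a resident whose out-neighbors all lie in $H_t$.

(b) For uniform $\omega\in\Omega$, let $Y$ be the weight of the points $v$ such that $(v,\omega)$ is reached through an edge. Every other reached node is a seed or lies in $V_2$. There are at most $k+|\Gamma|\le|\Omega|$ of these, so $\hat\sigma(S_t)\le\mathbb EY+1$.

Let $a$ count the seeds that are residents or lie in $V_2$. They reach a set $E\subseteq\Gamma$ of weight $r\le\min\{0.9a,\Lambda\}$. Let $h$ be the weight of $E\cap H_t$. In a block with no reported slot in round $t$, each seed contributes at most $0.03$ to $h$, by Lemma 4.5(ii) and $q\ge100$. Every other block has weight at most $D$. Thus $h\le0.03a+DF_t$.

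Let $j_1$ and $j_0$ count the seeds in wave $t$ and in earlier waves. Let $\mathcal E_1$ be the event that $\omega\in C$ for some seed $(t,C)$, and define $\mathcal E_0$ likewise for earlier waves. The hypotheses give (1), because $n^{-c_0}\le\epsilon\le b/(20eK)$.

If neither event occurs, then $Y=r$. If only $\mathcal E_1$ occurs, then $Y=W_t+h$. If only $\mathcal E_0$ occurs, the points counted lie in $P_{t-1}\cup\Gamma$, so $Y\le W_t-2\Lambda$. If both occur, they lie in $P_t\cup\Gamma$, so $Y\le W_t+\Lambda$. Lemma 3.3 and $0.4b+1\le b/2$ finish the proof. ∎

### 4.3 The reduction

*Proof of Theorem 4.3.* Suppose such an algorithm exists. A *trial* takes a formula and a batch, draws $\mathcal C$, builds the network and runs the algorithm, all with fresh coins. Its expected time is $O(n\epsilon^{-1+\beta})$. A *random batch* consists of independent uniform $w$-sets.

**Step 1: some satisfiable formula keeps its cover hidden.** We claim that for infinitely many $N$ there is a satisfiable $\varphi_N$ such that a trial on $\varphi_N$ and a random batch names an exceptional subfamily with probability at most $1/n$.

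Suppose not. Given a formula, run $10n$ trials on random batches, and accept if an exceptional subfamily appears. For large $N$, a satisfiable formula is accepted with probability at least $1-e^{-10}$. A $\nu$-far formula is accepted with probability at most $10n2^{-N}=o(1)$. The expected time is $O(n^3)=o(2^{\delta_0N})$. Stopping after $2^{\delta_0N}$ steps contradicts Conjecture 4.1.

Fix such an $N$, and use $\varphi_N$ in all trials from now on.

**Step 2: many matches are reported.** In a random batch, a given block has no match in round $t$ with probability $(1-\rho_w)^M\le e^{-2}$. By Markov's inequality, at least $b$ of the $2b$ blocks have a match with probability at least $1/2$. Lemmas 4.6(a) and 3.2 give
$$\mathbb E\,(\hat\sigma(S_t)-\alpha W_t-b/2)_+\ge b/400.$$
The hypotheses of Lemma 4.6(b) fail with probability at most $2/n$, and $\hat\sigma(S_t)\le2K$ always. Hence
$$D\,\mathbb EF_t\ge b/400-4K/n\ge b/500.$$
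There are $2bM$ slots per round. For a random batch and a uniform slot, (2) therefore gives
$$\Pr[\text{the slot is reported}\mid\text{it is a match}]\ge\frac{b/(500D)}{2bM\rho_w}\ge\frac1{3000D}. \tag{3}$$

**Step 3: the planted pair looks like any other match.** We solve planted OV with lists of length $L=n^3$, using $\varphi_N$ as advice. It has $O(N\log N)$ bits.

We have $pd\ge\sqrt{6d\ln n}\ge2w$ and $pd=\omega(\log L)$. By the Chernoff bound, every vector has at least $w$ ones with probability $1-o(1)$. If this fails, answer arbitrarily. Otherwise replace the support of each vector by a uniform $w$-subset of it. By symmetry of the coordinates, the resulting sets are independent and uniform, except that a planted pair becomes a uniform disjoint pair.

Let $J_0=\lceil D\log n\rceil$, and run $J=\lceil J_0L^2/(bMQ)\rceil$ trials. In each trial:

1. Fill the positions $x_{ji}$ from the first list and the positions $y_{jt}$ from the second, uniformly without replacement.
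2. Apply one fresh random permutation of $[d]$ to all the chosen sets.
3. Run the trial, and test the original vectors of every reported slot for orthogonality.

Answer "planted" if an orthogonal pair is found. Under the null distribution, such a pair exists with probability at most $L^{-2}$.

Under the planted distribution, call a trial *relevant* if the two planted vectors land in the same block. This has probability $2bMQ/L^2$, independently across trials. So there are at least $J_0$ relevant trials with probability $1-o(1)$. Consider the first $J_0$ of them. The probability that two of them share a non-planted vector is $O(J_0^2n^2/L)=o(1)$, and this event is independent of the slots occupied by the planted pair.

Condition on no sharing. The fresh permutations turn the planted pair into independent uniform disjoint pairs. All other sets in these trials are independent and uniform. The $J_0$ trials are thus independent, and each is distributed as a random batch conditioned on a uniform slot being a match. By (3), all of them miss the planted pair with probability at most $(1-1/(3000D))^{J_0}=o(1)$.

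Finally, $bM=n^{1-o(1)}$ and $Q=\epsilon^{-1}n^{-o(1)}$. The expected time is therefore
$$J\cdot O(n\epsilon^{-1+\beta})=L^2\epsilon^\beta n^{o(1)}=L^{2-c\beta/3+o(1)}.$$
Stopping after $L^{2-c\beta/4}$ steps loses only $o(1)$ in success probability. This contradicts Conjecture 4.2.

The last assertion of the theorem is the case $c=c_0$, $\beta=1/2$. ∎

## 5 A nearly matching algorithm

**Theorem 5.1.** *Let $\epsilon,\delta\in(0,1/2]$. There is a randomized algorithm for monotone submodular maximization under $n$ insertions that, with probability at least $1-\delta$, holds an $(\alpha-2\epsilon)$-approximate set at all times. Its amortized query complexity is*
$$O\left(\frac{\log k}\epsilon\left(1+\frac{\log(n/(\epsilon\delta))}{\epsilon^2k}\right)\right).$$
*For $k\ge\epsilon^{-2}\log n$ and $\delta=1/n$, this is $O(\epsilon^{-1}\log k)$. In that case the algorithm also runs in expected time $O(\epsilon^{-1}\log k)$ per node or edge on three-layer networks in which every node arrives together with its out-edges.*

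We use the threshold rule of [6, 19]. Chen and Peng re-examine an element up to $O(\epsilon^{-1})$ times per guess as the threshold falls. We re-examine only a random sample. Either the sample certifies that little has been missed, or it yields a surplus that raises the next guess and pays for the work.

The algorithm keeps a guess $Z$, a working set $S$, a pool $P$ and an output $S^*$. The *threshold* is $\theta=(Z-f(S))/k$. Let $\lambda=C\log(n/(\epsilon\delta))$ for a large constant $C$, and let $p=\min\{1,4\lambda/(\epsilon k)\}$.

> **Offer**$(v)$. If $f_S(v)\ge\theta$, record the *surplus* $f_S(v)-\theta$ and add $v$ to $S$. If now $|S|=k$ or $f(S)\ge3Z/4$, abandon any scan in progress and call **NewPhase**.
>
> **NewPhase**. Set $S^*\leftarrow S$ and $Z\leftarrow(1+\epsilon)f(S)/\alpha$. Then set $S\leftarrow\emptyset$ and $\bar\theta\leftarrow Z/k$. Remove from $P$ every $v$ with $f(\{v\})<Z/(4k)$. Offer every remaining element of $P$.
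>
> **Audit**. Set $\bar\theta\leftarrow\theta$. Offer each element of $P$ independently with probability $p$. A completed audit *fails* if its total surplus is at least $\lambda Z/k$, and *passes* otherwise.
>
> **Insert**$(v)$. Add $v$ to $P$ and offer it. Call **Audit** as long as $\theta<\bar\theta-\epsilon Z/k$ or the latest audit of the current phase has failed.

Elements of value zero are ignored. The first element $v$ of positive value initializes $Z=f(\{v\})$, and offering it ends the first phase.

**Lemma 5.2.** *Let $X$ be the total surplus of a phase with guess $Z$, excluding the step that ends it. Then $X\le3Z/4$, and the phase has at most $\epsilon^{-1}+Xk/(\lambda Z)$ audits. If the phase ends, the next guess is at least $(1+\epsilon)(Z+X/5)$.*

**Lemma 5.3.** *Given any history before an audit, the probability that it passes and ends with $\sum_{v\in P}(f_S(v)-\bar\theta)_+>\epsilon Z$ is at most $e^{-\lambda}$.*

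*Proof of Theorem 5.1.* **Queries.** Fix an element $v$. If $f(\{v\})\ge Z$ when $v$ arrives, then offering $v$ ends the phase. In either case, every later phase in which $v$ is in the pool has
$$f(\{v\})\le Z\le4kf(\{v\}).$$
By Lemma 5.2, $v$ takes part in $O(\epsilon^{-1}\log k)$ phases, and their ratios $X/Z$ sum to $O(\log k)$. It is therefore present for $O((\epsilon^{-2}+k/\lambda)\log k)$ audits.

Outside audits, $v$ is offered at most once per phase. Each audit offers it with probability at most $p$. So the expected number of offers of $v$ is within the claimed bound, and each offer costs one query.

**Approximation.** The same count bounds the total number of audits by $\operatorname{poly}(n/\epsilon)$. With probability at least $1-\delta$, the event of Lemma 5.3 never occurs. Assume this, and consider the state after an insertion has been processed.

If the current phase has had no audit, every pool element has been offered in this phase and has marginal at most $\bar\theta$. Otherwise the last audit passed. The marginals of the elements present at that audit exceed $\bar\theta$ by at most $\epsilon Z$ in total. Later arrivals were offered, so their marginals are at most $\bar\theta$.

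Removed elements have marginal below $Z/(4k)\le\bar\theta$. By submodularity,
$$\mathrm{OPT}\le f(S)+k\bar\theta+\epsilon Z\le f(S)+k\theta+2\epsilon Z=(1+2\epsilon)Z.$$
Since $f(S^*)=\alpha Z/(1+\epsilon)$, the ratio is at least $\alpha(1-3\epsilon)\ge\alpha-2\epsilon$.

**Time on three-layer networks.** A node that arrives with its out-edges does not change the influence of any set of earlier nodes. The analysis above therefore applies to $\sigma$.

By Appendix B, offering $v$, adding it and later undoing the addition take time $O(1+\deg^+v)$. An audit draws its sample by geometric skips, with constant overhead. Since $1\le Z=O(n)$, Lemma 5.2 gives $O(\epsilon^{-2}\log n+k)=O(n)$ audits in total. Multiply the bound on the offers of each $v$ by $1+\deg^+v$ and sum over $v$. ∎

## 6 Discussion

For $k\ge\epsilon^{-2}\log n$ and $n\ge k^{17}$, the amortized query complexity of maintaining the ratio $1-1/e-\epsilon$ under insertions is $\epsilon^{-1}$ up to factors of $\log k$. Under Conjectures 4.1 and 4.2, the same exponent is necessary for the update time of influence maximization in the IC model. Several questions remain.

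1. Our reduction uses the middle layer to give residents few edges. It gives no lower bound for the explicit bipartite MAX-$k$ coverage procedure of [19], or for the Linear Threshold model.
2. Can worst-case SETH replace Conjecture 4.2? We need an average-case assumption because the algorithm may choose which matches to find.
3. General IC networks also incur a sampling cost. Is their optimal dependence on $\epsilon^{-1}$ superlinear?
4. What is the query complexity for $\epsilon^{-1}\le k\le\epsilon^{-2}$?

## A Probabilistic tools

**Hoeffding bound.** The average of $s$ independent variables in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2s\eta^2}$.

**Hellinger distance** (see [3]). Let
$$d_H^2(P,P')=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}=\frac12\sum_\tau\big(\sqrt{P(\tau)}-\sqrt{P'(\tau)}\big)^2 .$$
Then $d_H$ is a metric, and it does not increase when a function is applied to the samples. If a uniform bit selects between $P$ and $P'$, the mutual information between the bit and the sample is at least $d_H^2(P,P')$.

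**Parallel repetition** [21]. In the clause–variable game of a 3-CNF formula, one prover receives a random clause and returns an assignment satisfying it. The other receives a random variable of that clause and returns its value. They win if they agree. For every $\nu>0$ there is $\kappa>0$ such that, for all $\nu$-far formulas, the $s$-fold repeated game has value at most $2^{-\kappa s}$.

## B Missing proof from Section 2

*Proof of Lemma 2.1.* In each of $k$ steps, draw $\lceil(n/k)\ln(4k)\rceil$ uniform elements with replacement and add the one of largest marginal. Let $\eta=1/(4k)$ and fix an optimal $k$-set.

With probability at least $1-\eta$, the sample meets the optimal set, and the first optimal element drawn is uniform in that set. So the expected gain is at least $(1-\eta)(\mathrm{OPT}-f(S))/k$. After $k$ steps, the expected gap relative to $\mathrm{OPT}$ is at most
$$\Big(1-\frac{1-\eta}k\Big)^k\le\exp\Big(-1+\eta-\frac{(1-\eta)^2}{2k}\Big)\le\frac1e .$$

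On a three-layer network, flag the seeds and the out-neighbors of seeds in $V_1$. A node of $V_3$ is reached exactly when it or its parent in $V_2$ is flagged. At each node of $V_2$, store its number of unflagged children.

For an unflagged $v\in V_2$, the marginal is one plus its counter. For an unflagged $v\in V_1$, the marginal is the sum of three terms: one for $v$, the marginals of its out-neighbors in $V_2$, and the number of its unreached out-neighbors in $V_3$ that have no parent among the out-neighbors of $v$. Evaluating a marginal, adding a seed and undoing the addition thus take time $O(1+\deg^+v)$. A uniform node has expected out-degree $m/n$. ∎

## C Missing proofs from Section 3

*Proof of Lemma 3.4.* We first show that $g$ is monotone and submodular on $R\sqcup[Q]$.

Consider the marginal of a resident. At $T=\emptyset$, it is $0.9$ if $|A|<100b$ and zero otherwise. At $T=\{t\}$, it lies in $[0,0.9]$, is nonincreasing in $A$, and is zero once $|A|\ge100b$. At $|T|\ge2$, it is zero. So it is nonnegative and nonincreasing in both $A$ and $T$.

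Now consider the marginal of $t\notin T$. At $T=\emptyset$, it is at least $K-90b\ge0.99K$. At $T=\{t'\}$, it lies between $(W_t-W_{t'})_+$ and $0.02K$. At $|T|\ge2$, it equals $(W_t-W_{\max T})_+$. So it is nonnegative and nonincreasing in $T$. All second differences of $g$ are therefore nonpositive.

Next, $1-u_t$ and $1-\bar u_t$ are truncated coverage functions. To see this, view the wave elements as events of probability $1/K$. For $\bar u_t$, all of them are independent. For $u_t$, those in $O_t$ partition the space and the others are independent. Both functions are thus monotone and submodular.

Finally, $f$ is multilinear in the probabilities $1-u_t$, with nonnegative partial derivatives, and it is monotone in the residents. So $f$ is monotone. The second difference for two elements of one wave is a second difference of $1-u_t$ times a nonnegative derivative. For any other pair, it is a nonnegative multiple of an expected second difference of $g$. Hence $f$ is submodular, and $f(\emptyset)=g(\emptyset,\emptyset)=0$. The same argument applies to $\bar f$. ∎

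*Proof of Lemma 3.5.* **Coupling.** If $|S\cap O_t|\le1$, then $u_t(S)=\bar u_t(S)$. If $|S\cap B_t|\ge K^2$, both equal $1/K$. Since $|B_t|\ge n/K$, a fixed set $S$ has $f(S)\ne\bar f(S)$ with probability at most
$$Q\cdot K^4\,(K/|B_t|)^2\le K^9/n^2 .$$

The blind run is independent of the hidden sets. So, except with probability $(nK^3+Q)K^9/n^2\le2K^{12}/n$, the two functions agree on all its queries and on its outputs $S_1,\dots,S_Q$. In that event, the real run with the same coins agrees with the blind run up to the cutoff. The blind run therefore makes at most $\bar q+nK^3\cdot2K^{12}/n=\bar q+2K^{15}$ queries in expectation.

The real run reaches the cutoff with probability at most $K^{-2}$. Hence, except with probability $2K^{-2}$, the runs coincide and $f(S_t)=\bar f(S_t)$ for all $t$.

**Value of the blind run.** Let $A=S_t\cap R$ and $a=|A|$. Let $j_1$ and $j_0$ count the elements of $S_t$ in wave $t$ and in earlier waves. For the random set $T$ that defines $\bar f(S_t)$, let $\mathcal E_1=\{t\in T\}$, and let $\mathcal E_0$ be the event that $T$ contains an earlier round.

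For $j\le k$, the quantity $1-(1-1/K)^j$ is at most $j/K$. It is also at most
$$1-e^{-j/(K-1)}\le\alpha+\frac{j+2-K}{eK}\le\ell(j).$$
So (1) holds. Apply Lemma 3.3 with $Y=g(A,T)$, $\Lambda=b$, $r=g(A,\emptyset)$ and $h=z_t(A)\le0.03a+F_t$. It gives
$$\bar f(S_t)\le\alpha W_t+0.4b+F_t .$$

**Value of the real run.** The number of matches in round $t$ is binomial with mean $2b$. By Chebyshev's inequality, it is at least $b$ with probability at least $1/2$. In that case, $O_t$ together with $b$ matches has value at least $(1-1/K)(W_t+0.9b)\ge W_t+0.89b$. Lemma 3.2 gives
$$\mathbb E\,(f(S_t)-\alpha W_t-b/2)_+\ge b/400.$$
Since $f\le2K$, the coupling yields $\mathbb EF_t\ge b/400-4/K\ge b/500$. ∎

*Proof of Lemma 3.6.* We use the method of [3]. The claimed inequality is linear, so we may fix the public coins. Let $\Pi$ be the transcript. Its expected length is at least its entropy $H(\Pi)$.

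Let $\xi_i=*$ if $i$ is a match. Otherwise let $\xi_i$ be the position chosen for $x_i$. Given $\xi$, the strings are independent, so
$$H(\Pi)\ge I(x;\Pi\mid\xi)\ge\sum_iI(x_i;\Pi\mid\xi).$$

Fix $i$ and the values $\xi_{-i}$. For $J\subseteq[59]$, let $P_J$ be the law of $\Pi$ when $x_i$ is the indicator of $J$ and the other strings are drawn given $\xi_{-i}$. Under this conditioning, the players' other bits are independent and act as private coins. So $P_J(\tau)$ is a product of one factor per player, and the $j$-th factor depends only on $\tau$ and on whether $j\in J$.

For disjoint $J$ and $J'$, this gives $P_\emptyset(\tau)P_{J\cup J'}(\tau)=P_J(\tau)P_{J'}(\tau)$. Hence
$$d_H(P_\emptyset,P_{J\cup J'})=d_H(P_J,P_{J'})\le d_H(P_\emptyset,P_J)+d_H(P_\emptyset,P_{J'}).$$
By induction and Cauchy–Schwarz,
$$d_H^2(P_\emptyset,P_{[59]})\le59\sum_jd_H^2(P_\emptyset,P_{\{j\}}).$$

Each value $\xi_i=j$ has probability at least $1/(2\cdot59)$. Given that value, $x_i$ selects uniformly between $P_\emptyset$ and $P_{\{j\}}$. Therefore
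$$I(x_i;\Pi\mid\xi)\ge\frac1{2\cdot59^2}\,\mathbb E_{\xi_{-i}}\,d_H^2(P_\emptyset,P_{[59]}).$$

Let $p_{i0}$ and $p_{i1}$ be the probabilities that $i$ is output under $P_\emptyset$ and $P_{[59]}$. Then
$$d_H^2(P_\emptyset,P_{[59]})\ge\tfrac12(\sqrt{p_{i1}}-\sqrt{p_{i0}})^2\ge p_{i1}/4-p_{i0}/2 .$$
We have $\pi\sum_i\mathbb Ep_{i1}=\mathbb EF$. Also $\Pr[x_i=0]\ge1/4$ and at most $k$ indices are output, so $\sum_i\mathbb Ep_{i0}\le4k$. Summing over $i$ proves the lemma. ∎

## D Missing proofs from Section 4

*Proof of Lemma 4.4.* Let $s=\lfloor\gamma N\rfloor$. Choose the constant $\gamma>0$ so small that $7^s\le K$ and there are at most $K^{1/4}$ sets of at most $s$ variables. Let $\eta=2^{-\kappa s}$ be the parallel repetition bound. Decreasing $\kappa$ if necessary, assume $\eta\ge K^{-1/4}$.

**A small game.** For each $u\in[K]$, draw an independent uniform $s$-tuple of clauses. A *label* of $u$ is an assignment to the variables of these clauses that satisfies all of them. There are at most $7^s$ labels.

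The verifier picks a uniform $u$ and a random variable from each of its clauses. Let $v$ be the resulting set of variables. A label of $v$ is any assignment to it. The verifier accepts if the labels of $u$ and $v$ agree on $v$.

Suppose $\varphi$ is $\nu$-far, and fix labels for all possible sets $v$. The best acceptance probability for a given $u$, taken as zero if $u$ has no label, is a random variable in $[0,1]$. These variables are independent across $u$. Their mean is at most $\eta$, because the fixed labels and the best responses define strategies for the repeated game.

There are at most $2^{sK^{1/4}}$ labelings of the sets $v$. By the Hoeffding bound and a union bound, the small game has value at most $2\eta$, except with probability $2^{sK^{1/4}}\cdot2e^{-2\sqrt K}=o(2^{-N})$.

**The sets.** A random *atom* is a pair $(v,\psi)$. The set $v$ is drawn as the verifier draws it. The function $\psi:\{0,1\}^v\to[K]$ has independent values, each drawn from the conditional law of $u$ given $v$.

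For each $u$ and each label $a$ of $u$, let $C_{u,a}$ consist of the atoms for which $(u,v)$ is a possible pair of questions and $\psi(a|_v)=u$. There are at most $K^2$ such sets. Each has probability $\sum_v\Pr[v]\Pr[u\mid v]=1/K$.

Suppose $a^*$ satisfies $\varphi$, and give each $u$ the label induced by $a^*$. The atom $(v,\psi)$ lies in the set of $u=\psi(a^*|_v)$. So these $K$ sets cover all atoms.

**Soundness.** Assume the small game has value at most $2\eta$. A subfamily of $j\le2K$ sets gives lists $\mathcal L_u$ of labels with $\sum_u|\mathcal L_u|=j$. For $\zeta\in\{0,1\}^v$, let $m_{v\zeta}$ be the probability, given $v$, that some label in $\mathcal L_u$ restricts to $\zeta$. Put
$$x_v=\sum_\zeta m_{v\zeta},\qquad m_v=\max_\zeta m_{v\zeta}.$$
Then $\mathbb Ex_v\le j/K$. Since $0\le e^{-m}-(1-m)\le m^2/2$, an atom with first coordinate $v$ is covered with probability
$$1-\prod_\zeta(1-m_{v\zeta})\le1-e^{-x_v}+x_vm_v/2 .$$
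If $x_v\le2$, this is at most $\alpha+(x_v-1)/e+m_v$. If $x_v>2$, the latter expression exceeds one. So the subfamily covers probability at most $\alpha+(j-K)/(eK)+\mathbb Em_v$.

Label each $v$ by an assignment attaining $m_v$, and label each $u$ by a uniform member of $\mathcal L_u$ when that list is nonempty. At most a $2\sqrt\eta$ fraction of the lists have size above $\eta^{-1/2}$. This strategy is therefore accepted with probability at least $(\mathbb Em_v-2\sqrt\eta)\sqrt\eta$. It follows that $\mathbb Em_v\le4\sqrt\eta$.

**Sampling.** Let $\Omega$ consist of $K^5$ independent atoms, with repetitions kept distinct. Let $\mathcal C$ consist of the sets $C_{u,a}$ restricted to $\Omega$. A cover of all atoms remains a cover.

By the Hoeffding bound, the fraction covered by every subfamily is within $0.1/K$ of its probability, except with probability $2^{K^2}\cdot2e^{-0.02K^3}=o(2^{-N})$. This proves (i). It also proves (ii), once $c_0$ is small enough that $4\sqrt\eta+0.1/K\le n^{-c_0}$.

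The verifier has at most $K3^s\le K^2$ outcomes, so the conditional laws can be listed explicitly. The total time is $K^7\operatorname{poly}(N)=O(n)$. ∎

*Proof of Lemma 4.5.* Let $s=\lceil\sqrt d\rceil$, and choose a prime $q\in[100s,200s]$. Embed $[d]$ in $[s]\times[s]$. For $x\subseteq[d]$ and $j\in[s]$, let $x_j$ be the polynomial over $\mathbb F_q$ of degree less than $s$ with $x_j(i)=\mathbf 1[(i,j)\in x]$ for $i\in[s]$. Define $y_j$ in the same way.

Let $\mathcal Z$ be the set of polynomials of degree at most $2s-2$ that vanish on $[s]$. It has $q^{s-1}$ members. Let $U=\mathbb F_q\times\mathbb F_q^s\times\mathbb F_q$, so that $D=q^{s+2}=2^{O(\sqrt d\log d)}=n^{o(1)}$. Define
$$A(x,z)=\{(\tau,(x_j(\tau))_j,z(\tau)):\tau\in\mathbb F_q\},\qquad H(y)=\Big\{(\tau,a,c)\in U:\sum_ja_jy_j(\tau)=c\Big\}.$$
These sets have sizes $q$ and $D/q$. The size of their intersection is the number of points at which $z$ agrees with the polynomial $\sum_jx_jy_j$.

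Since $q>s$, that polynomial lies in $\mathcal Z$ exactly when $x\cap y=\emptyset$. If it does, take it as $z$. If it does not, it agrees with each $z\in\mathcal Z$ at no more than $2s-2\le q/50$ points. ∎

## E Missing proofs from Section 5

*Proof of Lemma 5.2.* Before the last step of the phase, the total surplus is at most $f(S)<3Z/4$.

Within a phase, $\bar\theta$ starts at $Z/k$, stays positive and never increases. An audit triggered by a fall of the threshold lowers $\bar\theta$ by more than $\epsilon Z/k$, so there are at most $\epsilon^{-1}$ such audits. Every other audit follows a failed one, and each failed audit contributes at least $\lambda Z/k$ to $X$.

If the phase ends with $f(S)\ge3Z/4$, then $f(S)/\alpha\ge1.18Z\ge Z+X/5$. Otherwise it ends with $|S|=k$. Each addition multiplies $Z-f(S)$ by $1-1/k$ and then subtracts its surplus. Since $(1-1/k)^k\le1/e\le(1-1/k)^{k-1}$, we get $Z-f(S)\le(Z-X)/e$. Hence $f(S)/\alpha\ge Z+X/(e-1)$. ∎

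*Proof of Lemma 5.3.* If $p=1$, every element is offered, and the sum is zero when the audit completes. Assume $p<1$.

Let $y_v=(k/Z)(f_S(v)-\bar\theta)_+$, evaluated when the audit reaches $v$. Set $y_v=0$ if the phase has already ended. Every pool element has been offered earlier in this phase, so $y_v\in[0,1]$. Let $I_v$ indicate that $v$ is sampled. The value $y_v$ is determined before $I_v$ is drawn, and
$$\mathbb E[e^{-I_vy_v}\mid\text{past}]=1-p(1-e^{-y_v})\le e^{-\alpha py_v}.$$
Therefore
$$\mathbb E\exp\Big(\alpha p\sum_vy_v-\sum_vI_vy_v\Big)\le1 .$$

Since $\theta\le\bar\theta$, a sampled element yields surplus at least $y_vZ/k$. So a passing audit has $\sum_vI_vy_v<\lambda$. Marginals only decrease during the audit, so a final sum above $\epsilon Z$ implies $\sum_vy_v>\epsilon k$. If both hold, the exponent exceeds $4\alpha\lambda-\lambda>\lambda$. Markov's inequality bounds this probability by $e^{-\lambda}$. ∎
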